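# Balancing Rules for Traffic Lights and the Complexity of Static Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study static equilibrium in networks whose traffic lights respond to the flows. The waiting time is a smooth, convex, increasing function of the degree of saturation, and the lights follow a *balancing rule*, that is, they equalize some pressure over their approaches. We show that exactly one such rule gives a monotone cost operator at every intersection. This is the rule which is known to admit a Beckmann formulation. Under every other balancing rule a normal equilibrium may fail to exist, and finding a Wardrop equilibrium to a small constant accuracy is PPAD-hard. The hardness holds for acyclic networks with one origin-destination pair, built from affine arcs, unsignalized nodes and copies of a single intersection with two approaches. As applications we show that delay-minimizing lights lead to a hard problem unless the waiting time is a power function, and that so does equisaturation with Webster's delay formula.

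## 1 Introduction

Responsive traffic lights choose the green times for the observed flows, while drivers choose their routes for the observed green times. The computation of flows and green times consistent with each other goes back at least to Allsop and Charlesworth (1977). The best known rules for the lights are the equisaturation rule of Webster (1958), the minimization of the local delay, and the policy $P_0$ of Smith (1980).

De Palma and Nesterov (1998, Section 7.1) consider the waiting time $x_a/(\lambda_a s_a)$, where $x_a$ is the flow on an approach, $s_a$ its exit capacity and $\lambda_a$ its share of green. The local delay is minimal when $\lambda_a$ is proportional to $x_a/\sqrt{s_a}$. With this square-root rule the equilibrium still solves a convex problem of the type of Beckmann, McGuire and Winsten (1956), although the costs are no longer separable. In Section 7.3 of the same paper, limited capacities are described by costs of the form $u/(1-u)$.

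The square-root rule was chosen to reduce delays, and the convex formulation came as a by-product. We ask whether this is a coincidence. Can the equilibrium still be computed if the lights follow another rule, or if they minimize a delay which respects the limited capacity?

For the waiting times and balancing rules defined in Section 2 we obtain the following answer.

- There is one rule, which we call the *Beckmann rule*, for which the equilibrium problem is a convex minimization problem. Under every other rule, some intersection has an operator which is neither monotone nor potential, and some network has no normal equilibrium.
- Under every other rule, finding an $\epsilon$-equilibrium is PPAD-hard for some constant $\epsilon>0$. This holds with one class of drivers, one O/D pair and paths of at most five arcs.
- The delay-minimizing rule is the Beckmann rule if and only if the waiting time is a power function. With limited capacities, optimal lights therefore always lead to a hard equilibrium problem.

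The closest earlier work is that of Smith and Van Vuren (1993). They describe rules by pressures, give sufficient conditions of gradient and monotonicity type for the convergence of iterative methods, and examine particular rules for power costs and for Webster's formula. The idea of letting drivers and lights minimize a common function belongs to that line of work, and we claim no novelty for the Beckmann rule. Our contribution is the converse statement, and above all its computational part.

PPAD-hardness of traffic equilibrium is known for several classes of drivers with class-dependent affine costs (Klimm and Warode, 2020). It is also known for arbitrary linear interactions between arcs (see Griesbach et al., 2025, Lemma 3.3). In those reductions the asymmetry of the costs is chosen freely in order to encode a game. Here all drivers are identical, and the only asymmetry is one prescribed $2\times2$ Jacobian, which can be arbitrarily close to a symmetric matrix. We show that a chain of such intersections acts as an amplifier, and we use amplifiers to simulate the pure circuits of Deligkas et al. (2022). The analysis of the chain borrows the transmission matrices of electrical circuit theory.

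Section 2 describes the model, and Section 3 characterizes the Beckmann rule. Section 4 proves the hardness theorem for a class of intersections not restricted to balancing rules. Section 5 treats three applications. The one complexity result which we use is stated in the Appendix.

## 2 Description of the model

We consider a directed network with constant demands, in which all paths can be used. Our notation is as follows:

$x_a$ – the flow on arc $a$;

$X$ – the polytope of arc flows generated by path flows which meet the demands;

$tt_a(x_a)$ – the travel time on arc $a$, a continuous, non-negative, non-decreasing function;

$I_\nu$ – the set of arcs entering node $\nu$.

Some nodes are *signalized*. For such a node the arcs $a\in I_\nu$ are called *approaches*. Each approach has an exit capacity $s_a>0$ and a share of green $\lambda_a$, and the shares sum to one. The *degree of saturation* of the approach is $u_a=x_a/(\lambda_as_a)$, and its waiting time is $g(u_a)$.

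**Assumption 1** *The function $g$ is non-negative and convex on $[0,\bar u)$, where $0<\bar u\le\infty$. It is twice continuously differentiable with $g'>0$ on $(0,\bar u)$. Moreover, $g(0)=0$ and $g(u)\to\infty$ as $u\to\bar u$.*

**Definition 1** *A* pressure *is a function $P(s,u)$ such that for each $s>0$ the function $P(s,\cdot)$ maps $(0,\bar u)$ onto $(0,\infty)$ and has a continuous positive derivative. The corresponding* balancing rule *chooses the shares so that $P(s_a,u_a)$ is the same on all approaches of a node.*

Let $U(s,\cdot)$ be the inverse of $P(s,\cdot)$, with $U(s,0)=0$. The inflows which the node can serve form the set

$$\mathcal D_\nu=\Big\{x\ge0:\ \sum_{a\in I_\nu}x_a/s_a<\bar u\Big\}.$$

For nonzero $x\in\mathcal D_\nu$ the common pressure $\mu(x)$ is the unique root of

$$\sum_{a\in I_\nu}\frac{x_a}{s_aU(s_a,\mu)}=1. \tag{1}$$

We put $\mu(0)=0$. The waiting times are

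$$W_a(x)=g\big(U(s_a,\mu(x))\big),\qquad a\in I_\nu. \tag{2}$$

For an empty approach this is the limit of the waiting time as its flow tends to zero. The operator $W$ is continuous on $\mathcal D_\nu$ and continuously differentiable at positive $x$. We identify two rules if they give the same $W$ at every intersection.

**Example 1** *Equisaturation corresponds to $P=g(u)$, and the policy $P_0$ to $P=sg(u)$. The total delay $\sum_a x_ag(x_a/(\lambda_as_a))$ is convex in $\lambda$, with partial derivatives $-s_au_a^2g'(u_a)$. Hence the delay-minimizing rule corresponds to $P=su^2g'(u)$.*

**Definition 2** *The* Beckmann rule *is the balancing rule with pressure*

$$P(s,u)=s\,\Gamma(u),\qquad \Gamma(u)=\int_0^u vg'(v)\,dv.$$

The cost of arc $a$ is $T_a(x)=tt_a(x_a)+W_a(x)$, where $W_a=0$ if $a$ enters an unsignalized node. A flow $x\in X$ is *feasible* if all waiting times are defined at $x$. We denote the set of feasible flows by $\mathcal F$.

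**Definition 3** *A flow $x^*\in\mathcal F$ is a* Wardrop equilibrium *if $\langle T(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal F$. It is a* normal equilibrium *if $\langle T(x),x-x^*\rangle\ge0$ for all $x\in\mathcal F$.*

For continuous $T$ every normal equilibrium is a Wardrop equilibrium, and for monotone $T$ the converse holds (see [4], Appendix).

Suppose now that there is one O/D pair $(n_o,n_d)$, with demand $q$. Let $\pi_v$ be the minimal cost of a path from $v$ to $n_d$ under the costs $T(x)$.

**Definition 4** *A flow $x\in\mathcal F$ is an* $\epsilon$-equilibrium *if for every arc $a=(v,w)$*

$$x_a\le\epsilon\quad\text{or}\quad T_a(x)+\pi_w\le\pi_v+\epsilon. \tag{3}$$

This is a weak requirement. It holds if every used path is within $\epsilon$ of the cheapest one. It also holds if the gap $\langle T(x),x\rangle-q\pi_{n_o}$ is at most $\epsilon^2$, since the gap equals $\sum_a x_a(T_a(x)+\pi_w-\pi_v)$.

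## 3 The Beckmann rule

### 3.1 Convex formulation

We include the positive result for completeness. For a signalized node and $x\ge0$ define

$$f_\nu(x)=\sup_{\mu\ge0}\Big\{\sum_{a\in I_\nu}x_a\,g(U(s_a,\mu))-\mu\Big\}. \tag{4}$$

As a supremum of affine functions, $f_\nu$ is convex and lower semicontinuous.

**Theorem 1** *Let Assumption 1 hold, let the lights follow the Beckmann rule, and let $\mathcal F\ne\emptyset$. Then $T$ is monotone and potential. The sets of Wardrop and normal equilibria are nonempty, and both coincide with the set of solutions of the convex problem*

$$\min_{x\in X}\ \Phi(x),\qquad \Phi(x)=\sum_a\int_0^{x_a}tt_a(y)\,dy+\sum_{\nu\ \mathrm{signalized}}f_\nu(x). \tag{5}$$

Proof:
Differentiating $s\Gamma(U(s,\mu))=\mu$ we get

$$\frac{d}{d\mu}\,g(U(s,\mu))=\frac1{sU(s,\mu)}. \tag{6}$$

The expression in braces in (4) thus has the non-increasing derivative $\sum_a x_a/(s_aU(s_a,\mu))-1$. For $x\in\mathcal D_\nu$ the supremum is attained at $\mu(x)$, so $W(x)$ is a subgradient of $f_\nu$ at $x$. Since $W$ is continuous, $T$ gives the derivative of $\Phi$ along every segment in $\mathcal F$. Hence $T$ is monotone and potential, and both kinds of equilibria are the minimizers of $\Phi$ on $\mathcal F$.

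Problem (5) has a solution $x^*$ by compactness. It remains to show that every solution is feasible, which is clear if $\bar u=\infty$. Let $\bar u<\infty$. By (6), $f_\nu(x)=\infty$ when $\sum_ax_a/s_a>\bar u$. Suppose that $\sum_ax_a^*/s_a=\bar u$ at some node, and let $x$ tend to $x^*$ along the segment from a point $y\in\mathcal F$. At this node $\mu(x)\to\infty$ by (1), and $W_a(x)/\mu(x)\to1/(s_a\bar u)$ by (6). Therefore

$$\frac{\langle W(x),x^*-y\rangle}{\mu(x)}\ \to\ 1-\sum_{a\in I_\nu}\frac{y_a}{s_a\bar u}>0.$$

The derivatives of the other terms of $\Phi$ along the segment are bounded below by convexity. So the derivative of $\Phi$ tends to $+\infty$, which contradicts the optimality of $x^*$. □

### 3.2 The other rules

For an arbitrary balancing rule put

$$\rho(s,\mu)=\frac{d}{d\mu}\big[s\Gamma(U(s,\mu))\big]=s\,U g'(U)\,U_\mu ,$$

where $U_\mu$ is the derivative of $U(s,\mu)$ in $\mu$.

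**Lemma 1** *Let Assumption 1 hold.*

*(i) At each positive $x\in\mathcal D_\nu$ we have $W'(x)=\phi\psi^T$ with positive vectors $\phi,\psi$. The ratios $\phi_a/\psi_a$ are proportional to $\rho(s_a,\mu(x))$.*

*(ii) A balancing rule is the Beckmann rule if and only if $\rho(s,\mu)$ does not depend on $s$.*

*(iii) For every other balancing rule there are an intersection with two approaches and a positive $\bar x\in\mathcal D_\nu$ at which $\phi_1\psi_2\ne\phi_2\psi_1$.*

Proof:
(i) By (2) we can take $\phi_a=g'(u_a)U_\mu(s_a,\mu)$ and $\psi_a=\partial\mu/\partial x_a$. By (1), $\psi_a=c/(s_au_a)$, where $c>0$ is common to all approaches.

(ii) Given $s_1,s_2$, every $\mu>0$ is the common pressure at some positive flow, namely $x_a=\frac12s_aU(s_a,\mu)$. So the rule always equalizes the Beckmann pressures if and only if $s\Gamma(U(s,\mu))$ does not depend on $s$. This quantity tends to zero with $\mu$. Hence it is independent of $s$ if and only if its derivative is.

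(iii) Choose $s_1,s_2,\mu$ with $\rho(s_1,\mu)\ne\rho(s_2,\mu)$, and take the flow used in (ii). □

**Theorem 2** *Let Assumption 1 hold, and consider a balancing rule other than the Beckmann rule. Then the operator of the intersection in Lemma 1(iii) is neither monotone nor potential. Some network with one copy of this intersection, affine travel times and $\mathcal F\neq\emptyset$ has no normal equilibrium.*

Proof:
The matrix $\phi\psi^T$ is not symmetric, so $W$ is not potential. Since $\phi$ and $\psi$ are linearly independent, there are a unit vector $e$ and a number $r>0$ with $\langle\phi,e\rangle\langle\psi,e\rangle+r<0$. Hence $W$ is not monotone.

Take a small $\eta>0$. Let approach $a$ start at node $w_a$, and join the intersection to the destination. These three arcs have zero travel time. Node $w_a$ is an origin with demand $\bar x_a-\eta$. Another origin $v_a$, with demand $2\eta$, has an arc to $w_a$ with travel time $rx$ and an arc to the destination with constant travel time $r\eta+W_a(\bar x)$.

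The flows are described by the deviations $h\in[-\eta,\eta]^2$ of the approach flows from $\bar x$. The difference of the two route costs at $v_a$ is

$$E_a(h)=W_a(\bar x+h)-W_a(\bar x)+rh_a .$$

A normal equilibrium $h^*$ is a Wardrop equilibrium, so $h_a^*E_a(h^*)\le0$ for $a=1,2$. On the other hand,

$$\sum_a\frac{\psi_a}{\phi_a}h_aE_a(h)=\langle\psi,h\rangle^2+r\sum_a\frac{\psi_a}{\phi_a}h_a^2+o(\|h\|^2)$$

is positive for small $h\ne0$. Thus $h^*=0$ if $\eta$ is small. But $\langle E(te),te\rangle<0$ for small $t>0$, so $0$ is not a normal equilibrium. □

## 4 Complexity of the equilibrium problem

### 4.1 The hardness theorem

In this section an *intersection* is any non-negative operator $S=(S_1,S_2)$ which gives the waiting times on two approaches as functions of their two flows.

**Assumption 2** *There are vectors $0<\bar x<\hat x$ such that $S$ is defined and bounded on the box $[0,\hat x]$, continuous near $\bar x$ and differentiable at $\bar x$. Moreover,*

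$$S'(\bar x)+\mathrm{diag}(r_1,r_2)=\phi\psi^T$$

*for some $r_1,r_2\ge0$ and positive vectors $\phi,\psi$ with $\phi_1\psi_2\ne\phi_2\psi_1$.*

**Theorem 3** *Let $S$ satisfy Assumption 2. Then there are a constant $\epsilon>0$ and a finite set $\mathcal L$ of affine functions with non-negative rational coefficients, both depending only on $S$, such that finding an $\epsilon$-equilibrium is PPAD-hard for networks with the following properties:*

*a) the network is acyclic, has one O/D pair, and its paths have at most five arcs;*

*b) every signalized node is a copy of $S$, and every $tt_a$ belongs to $\mathcal L$;*

*c) a Wardrop equilibrium exists.*

The intersection of Lemma 1(iii) satisfies Assumption 2 with $r_1=r_2=0$. This gives the counterpart of Theorem 1.

**Corollary 1** *Under Assumption 1, every balancing rule other than the Beckmann rule has an intersection with two approaches for which the conclusion of Theorem 3 holds.*

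The rest of this section proves Theorem 3. We give approach $a$ the travel time $r_ax_a$ and include it in $S_a$. Thus from now on $S'(\bar x)=\phi\psi^T$. We also put $\phi_0=\psi_0=0$.

### 4.2 Elements of the network

Let $\eta>0$ be a small rational number, and set

$$\epsilon=\eta^2,\qquad R=\eta^{-2},\qquad K=\eta^{-4}.$$

The network is assembled from the following elements.

**Supplies.** To give a node $v$ the *supply* $b>0$ means to add an arc $(n_o,v)$ with cost $Kx/b$. There is also a *bypass* $(n_o,n_d)$ with constant cost $K$. The demand is one plus twice the sum of all supplies.

**Wires.** A wire is a node $v$ with supply $1$ and an arc $(v,n_d)$ with cost $x$. Its *nominal cost* is $\bar\pi_v=1$.

**Cells.** A cell consists of a signalized node $\nu$ and three unsignalized nodes $w_0,w_1,w_2$. The approaches are $(w_1,\nu)$ and $(w_2,\nu)$, and the arc $(\nu,w_0)$ has zero cost. The nodes $w_0,w_1,w_2$ have supplies $1,\bar x_1,\bar x_2$.

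The *type* of a cell is an ordering $(e,i,j)$ of $\{0,1,2\}$. We call $w_e$ the exit, $w_i$ the input and $w_j$ the output. The nominal costs satisfy $\bar\pi_{w_a}=\bar\pi_{w_0}+S_a(\bar x)$ for $a=1,2$, and the remaining arcs depend on $e$.

- If $e=0$, there is an arc $(w_0,n_d)$ with zero cost, and $\bar\pi_{w_0}=0$.
- If $e\ne0$, there is an arc $(w_0,n_d)$ with cost $Rx$, and $\bar\pi_{w_0}=R(1+\bar x_1+\bar x_2)$. The supply of $w_e$ is increased by $\sqrt\eta$, and there is an arc $(w_e,n_d)$ with constant cost $\bar\pi_{w_e}$.

Wires, inputs and outputs are called *ports*.

**Switches.** A switch from port $v$ to port $v'$ has a *size* $Y>0$ and a *threshold* $\theta\in[-1,1]$. It is a node with supply $2\eta Y$, an arc to $v$ with constant cost $C-\bar\pi_v-\eta\theta$, and an arc to $v'$ with constant cost $C-\bar\pi_{v'}$. Here $C$ exceeds the largest nominal cost by one. When the switch is attached, the supplies of $v$ and $v'$ are each decreased by $\eta Y$.

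At most four switches will be attached to a port. Their sizes and thresholds will come from a finite list which does not depend on $\eta$. All estimates $O(\cdot)$ and $o(\cdot)$ below refer to $\eta\to0$ and are *uniform in the number of elements*. Irrational supplies and cost coefficients are rounded up to rationals by at most $\eta^2$, the supply arcs being defined by the rounded supplies. The rounding is absorbed by the error terms below. Properties a) and b) hold for every network built in this way.

Given a flow, define the *state* $y$ of a switch by writing the flow which it sends to $v'$ as $\eta(Y+y)$. The *load* $z_v$ of a port is the sum of the states of the switches to $v$, minus the sum of the states of the switches from $v$. The *price* of a port is

$$\xi_v=(\pi_v-\bar\pi_v)/\eta .$$

Within a cell we write $z_t,\xi_t$ for $z_{w_t},\xi_{w_t}$.

**Lemma 2** *Every $\epsilon$-equilibrium has the following properties.*

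*(i) For a switch from $v$ to $v'$ we have $|y|\le Y+o(1)$, and for each $\sigma=\pm1$*

$$\sigma y\ge Y-o(1)\quad\text{or}\quad\sigma(\xi_v-\theta-\xi_{v'})\le o(1). \tag{7}$$

*(ii) For a wire, $\xi_v=z_v+o(1)$.*

*(iii) In a cell of type $(e,i,j)$ the approach flows are $\bar x+O(\eta)$, and for $t=i,j$*

$$\xi_t=(\phi_t-\phi_e)L+o(1),\qquad L=(\psi_i-\psi_e)z_i+(\psi_j-\psi_e)z_j. \tag{8}$$

Proof:
We first estimate the flows on the supply arcs. The bypass gives $\pi_{n_o}\le K$. By (3), an arc with supply $b$ carries at most $\max\{\epsilon,\,b(1+\epsilon/K)\}$, which equals $b(1+\epsilon/K)$ for small $\eta$. Hence the bypass carries at least one unit, and $\pi_{n_o}\ge K-\epsilon$.

The same upper bounds show that each approach flow is at most $\bar x_a+O(\sqrt\eta)$. So the flows lie in the box where $S$ is bounded. Every arc not leaving $n_o$ has flow $O(1)$ and cost $O(R)$, and therefore $\pi_v=O(R)$ for $v\ne n_o$. For the flow $x$ on a supply arc $(n_o,v)$ we have $Kx/b+\pi_v\ge\pi_{n_o}\ge K-\epsilon$. Together with the upper bound this gives

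$$x=b+O(\eta^2). \tag{9}$$

(i) By (9), the switch sends $\eta(Y-y)+O(\eta^2)$ to $v$. Both its outflows are non-negative, which bounds $|y|$. The costs of its two alternatives are $C+\eta(\xi_v-\theta)$ and $C+\eta\xi_{v'}$. Condition (3) for the arc to $v$ gives (7) with $\sigma=1$, and for the arc to $v'$ it gives (7) with $\sigma=-1$.

(ii) The flow on $(v,n_d)$, which equals $\pi_v$, is $1+\eta z_v+O(\eta^2)$.

(iii) If $e=0$, then $x_a=\bar x_a+\eta z_a+O(\eta^2)$ and $\pi_{w_a}=S_a(x)$ for $a=1,2$. The loads are bounded by (i), so (8) follows from differentiability.

Let $e=1$; the case $e=2$ is symmetric. Then $x_2=\bar x_2+\eta z_2+O(\eta^2)$. The flow on $(w_0,n_d)$ exceeds $1+\bar x_1+\bar x_2$ by

$$\Delta=x_1-\bar x_1+\eta(z_0+z_2)+O(\eta^2).$$

At $w_1$, the cost of the route through the intersection minus the cost of the direct arc is

$$d=S_1(x)-S_1(\bar x)+R\Delta+O(\eta^2).$$

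If $d>\epsilon$, then $x_1\le\epsilon$ by (3). Thus $\Delta\le-\bar x_1/2$ and, since $S$ is bounded, $d<0$. If $d<-\epsilon$, the direct arc carries at most $\epsilon$. Thus $\Delta\ge\sqrt\eta/2$ and $d>0$. Both cases are impossible, so $|d|\le\epsilon$.

Using again that $S$ is bounded, we get $\Delta=O(1/R)=O(\eta^2)$. Therefore

$$x-\bar x=\eta\,(-z_0-z_2,\ z_2)^T+O(\eta^2),$$

and $S_a(x)-S_a(\bar x)=\eta\phi_aL+o(\eta)$ with $L=-\psi_1z_0+(\psi_2-\psi_1)z_2$. Since $|d|\le\epsilon$, we obtain

$$\pi_{w_0}-\bar\pi_{w_0}=R\Delta=-\eta\phi_1L+o(\eta).$$

Finally, $\pi_{w_2}=\pi_{w_0}+S_2(x)$. These two relations give (8). □

### 4.3 Amplifiers

For a type $(e,i,j)$ with $\phi_j\ne\phi_e$ and $\psi_i\ne\psi_e$ define

$$\alpha=\frac{\phi_i-\phi_e}{\phi_j-\phi_e},\qquad\beta=\frac{\psi_j-\psi_e}{\psi_i-\psi_e},\qquad\gamma=\frac1{(\phi_j-\phi_e)(\psi_i-\psi_e)}.$$

Eliminating $L$ from (8), we express the input through the output:

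$$\xi_i=\alpha\xi_j+o(1),\qquad z_i=\gamma\xi_j-\beta z_j+o(1). \tag{10}$$

We call such a type *admissible* if $\alpha\gamma\ge0$. Its *sign* is the sign of $\gamma$.

We want a chain of cells in which a small price and a small load at the input control a large price and a large load at the output. For a symmetric Jacobian we would have $\alpha\beta=1$ for every type, and a gain in prices would be paid for by an equal loss in loads. The next lemma shows that any asymmetry allows us to gain in both.

**Lemma 3** *For each $\omega=\pm1$ there are admissible types, indexed by $k=1\dots N$, whose signs have product $\omega$, and positive numbers $V_k,Y_k$, $k=0\dots N$, such that*

$$V_N=4,\qquad Y_N=1,\qquad V_0<0.1,\qquad Y_0<0.1,$$

$$V_{k-1}>|\alpha_k|V_k,\qquad Y_{k-1}>|\gamma_k|V_k+|\beta_k|Y_k,\qquad k=1\dots N. \tag{11}$$

Proof:
We first find a block of admissible types of positive sign for which

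$$\prod|\alpha_k|<1,\qquad\prod|\beta_k|<1. \tag{12}$$

Number the approaches so that $A=\phi_1/\phi_2$ is smaller than $B=\psi_1/\psi_2$. The type $(0,1,2)$ has $\alpha=A$, $\beta=1/B$ and $\gamma>0$. If $A<1<B$, this type alone satisfies (12).

For the other cases, note that $\ln t/\ln(1-t)$ is positive, continuous and strictly decreasing on $(0,1)$. So every open subinterval contains a point $t$ with $t^m=(1-t)^n$ for some positive integers $m,n$.

If $B\le1$, the type $(2,0,1)$ has $\alpha=1/(1-A)$, $\beta=1-B$ and $\gamma>0$. Choose such a point $t$ in $(A,B)$. Then $m$ cells of type $(0,1,2)$ and $n$ cells of type $(2,0,1)$ give

$$\prod|\alpha_k|=\frac{A^m}{(1-A)^n}<1,\qquad\prod|\beta_k|=\frac{(1-B)^n}{B^m}<1.$$

If $A\ge1$, the type $(1,2,0)$ has $\alpha=1-1/A$, $\beta=1/(1-1/B)$ and $\gamma>0$. Choose $t$ in $(1/B,1/A)$. Then $m$ cells of type $(0,1,2)$ and $n$ cells of type $(1,2,0)$ give

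$$\prod|\alpha_k|=\frac{(1-1/A)^n}{(1/A)^m}<1,\qquad\prod|\beta_k|=\frac{(1/B)^m}{(1-1/B)^n}<1.$$

There is also an admissible type of negative sign. If $\phi_1\ne\phi_2$, take $i=0$ and choose $e,j$ so that $\phi_j>\phi_e$; then $\alpha<0$ and $\gamma<0$. If $\phi_1=\phi_2$, then $\psi_1>\psi_2$, and the type $(2,1,0)$ has $\alpha=0$ and $\gamma<0$.

If (11) held with equalities, we would have

$$\begin{pmatrix}V_0\\Y_0\end{pmatrix}=M_1\cdots M_N\begin{pmatrix}4\\1\end{pmatrix},\qquad M_k=\begin{pmatrix}|\alpha_k|&0\\|\gamma_k|&|\beta_k|\end{pmatrix}.$$

By (12), the product of the $M_k$ over one block is triangular with diagonal entries in $[0,1)$. So its powers tend to zero. We take many copies of the block, and add one type of negative sign if $\omega=-1$. This makes $V_0,Y_0<0.1$. Adding a sufficiently small positive number at each step of the recursion makes (11) strict and preserves these two bounds. □

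Fix these data for $\omega=1$ and $\omega=-1$. They depend only on $\phi$ and $\psi$.

An *amplifier* with sign $\omega$ and threshold $\theta$ from wire $v$ to wire $v'$ consists of $N$ new cells of the chosen types and $N+1$ switches of sizes $Y_0,\dots,Y_N$:

- switch $0$ goes from $v$ to the input of cell $1$;
- switch $k$, for $0<k<N$, goes from the output of cell $k$ to the input of cell $k+1$;
- switch $N$ goes from the output of cell $N$ to $v'$.

Switch $0$ has threshold $\theta$, and the others have threshold zero. Let $y_k$ be the state of switch $k$. We call $y_N$ the *response* of the amplifier.

**Lemma 4** *Let $\eta$ be small enough, and consider an $\epsilon$-equilibrium with $|\xi_{v'}|\le3$. If $\sigma(\xi_v-\theta)\ge0.1$ for some $\sigma=\pm1$, then $\omega\sigma y_N\ge0.9$.*

Proof:
Let $\xi_k^{\rm in}$ and $\xi_k^{\rm out}$ be the prices at the input and output of cell $k$, and put $\xi_0^{\rm out}=\xi_v-\theta$. The loads at these two ports are $y_{k-1}$ and $-y_k$. Define $\sigma_0=\sigma$ and $\sigma_k=\sigma_{k-1}\,\mathrm{sign}\,\gamma_k$, so that $\sigma_N=\omega\sigma$.

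Suppose that $\sigma_Ny_N<0.9$. We prove by backward induction that

$$\sigma_k\xi_k^{\rm out}\le V_k. \tag{13}$$

For $k=N$, relation (7) gives $\sigma_N\xi_N^{\rm out}\le3+o(1)\le4$. Let (13) hold for some $k\ge1$. By (10) and admissibility,

$$\sigma_{k-1}y_{k-1}=|\gamma_k|\sigma_k\xi_k^{\rm out}+\sigma_{k-1}\beta_ky_k+o(1)\le|\gamma_k|V_k+|\beta_k|Y_k+o(1),$$

$$\sigma_{k-1}\xi_k^{\rm in}=|\alpha_k|\sigma_k\xi_k^{\rm out}+o(1)\le|\alpha_k|V_k+o(1).$$

The margins in (11) do not depend on $\eta$. Hence the first line excludes the first alternative in (7) for switch $k-1$ and sign $\sigma_{k-1}$. The second alternative gives

$$\sigma_{k-1}\xi_{k-1}^{\rm out}\le\sigma_{k-1}\xi_k^{\rm in}+o(1)\le V_{k-1}.$$

This proves (13). For $k=0$ it says that $\sigma(\xi_v-\theta)\le V_0<0.1$, a contradiction. □

### 4.4 Proof of Theorem 3

Take an instance of Pure-Circuit as described in the Appendix. Create a wire for each variable, and represent the gates as follows.

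- NOT, with input $u$ and output $w$: an amplifier from $u$ to $w$ with sign $-1$ and threshold $0$.
- PURIFY, with input $u$ and outputs $v,w$: amplifiers with sign $+1$ from $u$ to $v$ and from $u$ to $w$, with thresholds $-1/4$ and $1/4$.
- NOR, with inputs $u,v$ and output $w$: a new wire $p$; amplifiers from $u$ to $p$ and from $v$ to $p$, with sign $+1$ and threshold $0$; and an amplifier from $p$ to $w$ with sign $-1$ and threshold $-1$.

The number of arcs is linear in the size of the circuit. Since our estimates are uniform, we can fix a sufficiently small $\eta$ independently of the circuit. This fixes $\epsilon$ and $\mathcal L$.

Consider an $\epsilon$-equilibrium. At most two amplifiers start at any wire, and each changes its load by at most $Y_0+o(1)$. By Lemma 2(ii), the price of a wire differs by at most $1/4$ from the sum of the responses of the amplifiers ending there. There are at most two of these, so all wires satisfy $|\xi_v|\le3$ and Lemma 4 applies.

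Give a variable the value $1$ if its price is at least $1/2$, the value $0$ if its price is at most $-1/2$, and the value $\perp$ otherwise. These prices are read from the flows on the arcs $(v,n_d)$, so $S$ need not be evaluated. The wire of a variable receives exactly one amplifier. Thus a response of at least $0.9$ gives the value $1$, and a response of at most $-0.9$ gives the value $0$.

The NOT gates are satisfied by Lemma 4. In a PURIFY gate, the price $\xi_u$ is at distance at least $1/4$ from one of the two thresholds, so one output is $0$ or $1$. If $|\xi_u|\ge1/2$, both outputs equal the input. In a NOR gate with both inputs $0$ we have $\xi_p\le-1.8+0.25<-1.1$, so the output is $1$. If one input is $1$, then $\xi_p\ge0.9-1-0.25-o(1)>-0.9$, so the output is $0$. Hence every $\epsilon$-equilibrium gives a solution of the circuit.

It remains to check c). Replace $S$ by its composition with the projection onto a small box around $\bar x$ on which $S$ is continuous. The modified costs are continuous on $X$, so a Wardrop equilibrium exists (Smith, 1979). The modified operator is bounded and agrees with $S$ near $\bar x$, so Lemma 2 applies to it. By Lemma 2(iii), all approach flows lie in the small box. Thus this flow is a Wardrop equilibrium of the original network. □

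## 5 Applications

In this section "hard" means that the conclusion of Theorem 3 holds for some intersection with two approaches.

### 5.1 Standard rules and the square root

For equisaturation, $U$ does not depend on $s$, so $\rho(s,\mu)$ is proportional to $s$. For the policy $P_0$ we have $sg(U)=\mu$, so $\rho(s,\mu)=U(s,\mu)$, which depends on $s$. By Lemma 1 and Corollary 1, both rules are hard for every $g$ satisfying Assumption 1. The known monotonicity properties of $P_0$ concern other delay models, such as functions of the spare capacity $\lambda s-x$.

Consider now the waiting time $g(u)=u$ of [4], and let $\lambda_a$ be proportional to $x_a/s_a^{\vartheta}$ for a real number $\vartheta$. This is the balancing rule with pressure $s^{1-\vartheta}u$, and

$$W_a(x)=s_a^{\vartheta-1}\sum_{b\in I_\nu}x_bs_b^{-\vartheta},\qquad\rho(s,\mu)=\mu s^{2\vartheta-1}.$$

**Corollary 2** *For $g(u)=u$, this rule has the convex formulation (5) if $\vartheta=1/2$. For every other $\vartheta$ it is hard, with any two fixed capacities $s_1\ne s_2$.*

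### 5.2 Optimal lights and limited capacities

**Theorem 4** *Under Assumption 1, the delay-minimizing rule is the Beckmann rule if and only if $g(u)=cu^m$ with $c>0$ and $m\ge1$. For every other $g$, and in particular whenever $\bar u<\infty$, it is hard.*

Proof:
Let $h(u)=u^2g'(u)$. From $sh(U)=\mu$ we get $U_\mu=1/(sh'(U))$, so

$$\rho(s,\mu)=\frac{h(U)}{Uh'(U)}.$$

For fixed $\mu$, the value $U(s,\mu)$ runs over $(0,\bar u)$ as $s$ varies. Hence $\rho$ does not depend on $s$ if and only if $uh'(u)/h(u)$ is constant, that is, if and only if $g'$ is a power function. Under Assumption 1 this means that $g(u)=cu^m$ with $m\ge1$ and $\bar u=\infty$. It remains to apply Lemma 1(ii) and Corollary 1. □

The social optimum behaves differently. The function $xg(x/(\lambda s))$ is jointly convex in $(x,\lambda)$, since it is a perspective of the convex function $ug(u)$. So on the networks of Theorem 3 the joint choice of optimal routes and green times is a convex problem. The hardness appears when the lights remain optimal and the routes are left to the drivers.

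**Example 2** *Let $g(u)=u/(1-u)$. Since $1/u_a=1+1/W_a$, equation (1) becomes*

$$\sum_a\frac{x_a}{s_aW_a}=1-\sum_a\frac{x_a}{s_a}. \tag{14}$$

*The delay-minimizing pressure is $s_aW_a^2$, and therefore*

$$W_a(x)=\frac1{\sqrt{s_a}}\cdot\frac{\sum_bx_b/\sqrt{s_b}}{1-\sum_bx_b/s_b}.$$

*This is the operator of [4] divided by the unused fraction of capacity. Here $\rho=(1-U)/2$, so the rule is hard for any two fixed capacities $s_1\ne s_2$.*

In this example the convex formulation can be recovered at a small local cost.

**Theorem 5** *Let $g(u)=u/(1-u)$, and let the capacities at an intersection differ by a factor of at most $\kappa$. For any fixed inflow in $\mathcal D_\nu$, the total delay under the Beckmann rule is at most*

$$\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}$$

*times the minimal total delay. This constant is sharp.*

Proof:
We may assume that the inflow is nonzero. The Beckmann pressure is $s_a\chi(W_a)$, where $\chi(W)=W-\ln(1+W)$. The derivative $\chi'$ is increasing and concave and vanishes at zero. Hence $1\le W\chi'(W)/\chi(W)\le2$. At a fixed pressure this gives $-1\le d\ln W/d\ln s\le-1/2$. So the numbers $\zeta_a=\sqrt{s_a}\,W_a$ differ by a factor of at most $\sqrt\kappa$.

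Put $m_a=x_a/\sqrt{s_a}$. By (14), the total delay is

$$\sum_ax_aW_a=\frac{\big(\sum_am_a\zeta_a\big)\big(\sum_am_a/\zeta_a\big)}{1-\sum_ax_a/s_a}.$$

By Example 2, the minimal delay is the same fraction with numerator $(\sum_am_a)^2$. The Kantorovich inequality bounds the ratio of the two numerators by $(1+t)^2/(4t)$ when the $\zeta_a$ differ by a factor of at most $t$. This proves the bound.

For sharpness, take two approaches with $s_2=\kappa s_1$ and $m_1=m_2$, and let $\sum_ax_a/s_a\to1$. Then $W_a\to\infty$, so $W_1/W_2\to\kappa$ and $\zeta_1/\zeta_2\to\sqrt\kappa$. The ratio tends to the stated constant. □

For $\kappa=2$ the additional delay at given flows is less than $3.1\%$.

### 5.3 Webster's formula

Theorem 3 also applies to waiting times which are not functions of the degree of saturation alone. Up to a constant factor, Webster's two-term formula with a fixed cycle length $\tau$ is

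$$\frac{\tau(1-\lambda)^2}{2(1-x/s)}+\frac{x}{2\lambda s(\lambda s-x)}. \tag{15}$$

Consider two approaches with equal capacities, normalized to $s=1$, and no lost time. Let $\lambda_0\in(0,1/2)$ be a minimal share of green. The equisaturation rule takes for $\lambda_a$ the point of $[\lambda_0,1-\lambda_0]$ nearest to $x_a/(x_1+x_2)$. At $x=0$ we put $\lambda_a=1/2$.

**Corollary 3** *For every $\tau>0$ and $\lambda_0\in(0,1/2)$, this intersection with waiting times (15) satisfies the conclusion of Theorem 3.*

Proof:
We verify Assumption 2. Where the bounds on the shares are inactive, $S_a(x)=H(x_a,x_1+x_2)$ with

$$H(y,Q)=\frac{\tau(1-y/Q)^2}{2(1-y)}+\frac{Q^2}{2y(1-Q)},\qquad0<y<Q<1.$$

Both terms increase in $Q$. Both decrease in $y$, since the logarithmic derivative of the first one is $1/(1-y)-2/(Q-y)<0$. Thus the Jacobian has the required form, with

$$r_a=-H_y(x_a,Q),\qquad\phi_a=H_Q(x_a,Q),\qquad\psi=(1,1)^T.$$

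Take $\bar x=(\lambda Q,(1-\lambda)Q)$ with a fixed $\lambda\in(\lambda_0,1/2)$. As $Q\to1$, the second term dominates $H_Q$, and $\phi_1/\phi_2\to(1-\lambda)/\lambda\ne1$. We fix $Q<1$ for which $\phi_1\ne\phi_2$.

Finally, choose $\hat x>\bar x$ with $\hat x_1+\hat x_2<1$ and $\hat x_a<1-\lambda_0$. On $[0,\hat x]$ we have $\lambda_a\ge\lambda_0$ and

$$x_a/\lambda_a\le\max\{\hat x_1+\hat x_2,\ \hat x_a/(1-\lambda_0)\}<1.$$

So $S$ is bounded on this box. □

## 6 Conclusion

The convex formulation for optimal traffic lights in [4] rests on the coincidence of two rules, the delay-minimizing rule and the Beckmann rule. Under Assumption 1 they coincide only for power functions. Among balancing rules, any departure from the Beckmann rule makes the equilibrium problem PPAD-hard, already for one O/D pair.

These are worst-case statements. The constant $\epsilon$ is small and depends on the intersection, and our networks contain unsignalized merges and arcs with very different slopes. We have not studied planar networks, nor the largest $\epsilon$ for which the problem remains hard.

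## 7 Appendix. Pure circuits

PPAD is a class of search problems, for which finding a Nash equilibrium of a bimatrix game is complete. A polynomial-time method for a PPAD-hard problem would give one for the whole class.

An instance of Pure-Circuit consists of variables and gates. The variables of one gate are distinct, each variable is the output of exactly one gate, and cycles are allowed. A solution assigns to each variable a value in $\{0,1,\perp\}$ so that the following conditions hold.

- NOT (one input, one output): if the input is $0$ or $1$, the output is the opposite value.
- NOR (two inputs, one output): if both inputs are $0$, the output is $1$; if some input is $1$, the output is $0$.
- PURIFY (one input, two outputs): at least one output is $0$ or $1$; if the input is $0$ or $1$, both outputs equal the input.

**Theorem 6** ([3], Corollary 2.3) *Finding a solution of Pure-Circuit with these three gates is PPAD-complete, even if every variable is the input of exactly one gate.*
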